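# The Hidden Discount in Undiscounted Linear-TD(0)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear-TD(0) converges without a discount, but its limiting value estimates are biased. We determine the bias when the features are drawn at random. With independent feature entries, the undiscounted method produces the *discounted* values of the true payoffs plus noise. We give formulae for this hidden discount and for the noise level. They follow from a non-asymptotic theorem that allows any finite strongly connected chain and any feature covariance, and whose constants do not depend on the number of states or on the mixing time. The theorem also gives the error of the estimates. On a long deterministic cycle, with $\alpha<1$ features per state and explicit discount $\delta$, the relative squared error tends to $(1-\alpha)/(1-\alpha(1-\delta)^2)$, whatever the payoffs. So the classical worst case bound is approached by typical features, and without a discount the estimates are no better than estimating every value as zero.

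**Key Words:** reinforcement learning, temporal difference, discount, false values, random features, bias, random matrices.

## 1 Introduction

Linear-TD(0) estimates the value of a state as a weighted sum of the state's features [14]. It is usually run with a discount $\delta$, so that payoff $n$ steps ahead counts for only $(1-\delta)^n$ of its size. If what we care about is long run average payoff, the discount distorts the values.

The discount can be left out. Tsitsiklis and Van Roy proved convergence of the undiscounted method under conditions on the features [17]. Westerdale proved that its sequence of average steps converges for arbitrary features, and gave the limit formula [19]. He calls the limiting estimates *false values*, and warns that they can be badly biased.

That leaves a question. Once the discount is gone, what distortion remains? The limit formula does not say, because the features are buried in a matrix inverse. The classical error bound does not say either. It bounds the squared error by $1/(1-(1-\delta)^2)$ times the least squared error the features allow [16, 18], and at $\delta=0$ that factor is infinite. Work on the sharpness of such bounds uses specially constructed examples [2].

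We answer the question for random features, which have long been used in Reinforcement Learning [15, 10]. Suppose there are $N$ states and $k$ features, and suppose for the moment that the states are equally frequent and the feature entries are independent signs. Let $P$ be the transition matrix, and define $h$ by

$$h\,\operatorname{tr}\,(I-(1-h)P)^{-1}=N-k .$$

We show that the false values of *undiscounted* linear-TD(0) are $1-h$ times the values, *at discount* $h$, of the true payoffs plus noise. The noise is nearly centered and nearly white. This holds with high probability on every chain, provided only that $hk$ is large compared with $\log^2k$. We call $h$ the *hidden discount*.

The hidden discount affects adaptation. We give an example with nine features for every ten states in which an actor, advised by an undiscounted critic, moves away from an action that repays double its cost seven steps later.

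The noise matters too. On a deterministic cycle, discount and noise together make the error exactly as large as the values themselves, in the limit of many states. This is so even if the features could fit 99.9 percent of the variance of the values. With smooth random features the error can be much larger still.

The closest earlier work on temporal differences is of two kinds. Ghavamzadeh, Lazaric, Maillard and Munos give upper bounds for the discounted method with randomly projected features [10]. Brellmann, Berthier, Filliat and Frehse find limiting Bellman errors with random features, when there is both a discount and a ridge penalty and the number of features is proportional to the number of visited states [5]. Our theorem needs no discount, no penalty and no proportionality.

We borrow three ideas. The first is that, in symmetric problems such as regression, random features act like a ridge penalty [11, 9, 12, 8]. The second is that, in temporal difference methods, a penalty on the estimates acts like a discount [1]. The third is Cheng and Montanari's device of replacing a penalty by random vectors one at a time, so as to obtain an approximate martingale [7]. The results on symmetric problems do not apply here. The linear-TD(0) matrix is not symmetric, and without a discount its symmetric part can be an arbitrarily small fraction of it. Our proof uses only that the matrix is positive definite.

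Section 2 gives definitions and section 3 proves the general theorem. Section 4 extracts the hidden discount. Section 5 calculates errors. Section 6 looks briefly at other temporal difference methods.

## 2 Definitions and Notation

### 2.1 True Values and False Values

We mostly follow the terminology of [19], but our vectors are columns. The Euclidean length of $x$ is $|x|$. The Frobenius and operator norms of a matrix are $\|B\|_F$ and $\|B\|_{op}$. A scalar added to a matrix stands for that multiple of $I$.

The chain is strongly connected, with $N$ states, transition matrix $P$ and stationary probability vector $p$. We write $D=\operatorname{diag}(p)$ and $\|x\|_D^2=x^\top Dx$. By Jensen's inequality, $\|Px\|_D\le\|x\|_D$. The vector of ones is $e$, and its multiples are called *tidy*. The matrix $\Pi=I-ep^\top$ subtracts the average from a vector.

The vector $a$ of *excess payoffs* is the vector of state payoffs with the average subtracted, so $p^\top a=0$. For $0\le\delta\le1$ we define

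$$Y_\delta=D\,(I-(1-\delta)P).$$

The vector $c_\delta$ of *true values* is the solution of $Y_\delta c_\delta=Da$ with $p^\top c_\delta=0$. For $\delta>0$ it is $\sum_n(1-\delta)^nP^na$. We write $c$ for $c_0$.

The $k$ features are the columns of an $N\times k$ matrix $\Psi$. We use these facts from [19].

> If $\delta>0$ then $x^\top Y_\delta x>0$ for every real $x\ne0$. If $\delta=0$, this holds for every real $x$ that is not tidy.
>
> For a small enough step size, the average steps of linear-TD(0) converge to a weights vector $v$ with
> $$\Psi^\top(Da-Y_\delta\Psi v)=0.\tag{1}$$
> The vector $u=\Pi\Psi v$ is the same for all solutions of (1).

The entries of $u$ are the *false values*. As in [19], a real matrix $A$ is *positive definite* if $x^\top Ax>0$ for all real $x\neq0$, whether or not $A$ is symmetric.

### 2.2 Random Features

A *dictionary* is a fixed $N\times d$ matrix $\Phi$. The features are $\Phi g_1,\dots,\Phi g_k$, where $g_1,\dots,g_k$ are independent random vectors in $\mathbb R^d$. We assume that there is a constant $K$ such that each of these vectors satisfies

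$$\mathrm E\,gg^\top=I,\qquad \mathrm E\,(g^\top Bg-\operatorname{tr}B)^4\le K\,\|B\|_F^4\quad\text{for all real }B.\tag{2}$$

This holds if the entries of $g$ are independent, with mean 0, variance 1 and bounded eighth moments [3, Lemma B.26]. So we cover Gaussian features of any covariance, independent random signs, and dense random projections of any given set of features.

**Constants:** The letter $C$, and the constants in $O(\cdot)$, depend only on $K$.

We remove the redundant part of the dictionary. If $\delta=0$, this is the subspace of $x$ for which $\Phi x$ is tidy. If $\delta>0$, it is the kernel of $\Phi$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement, and replace $\Phi$ by $\Phi O$ and $g$ by $O^\top g$. Condition (2) survives. If $\delta>0$ the features are unchanged. If $\delta=0$ they change by tidy vectors, and that does not change $u$.

After this reduction we define

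$$A=\Phi^\top Y_\delta\Phi,\qquad b=\Phi^\top Da .$$

The matrix $A$ is positive definite. We assume $1\le k<d$. Let $V$ be the span of $g_1,\dots,g_k$. Equation (1) says that $u=\Pi\Phi x$, where $x$ is the unique vector with

$$x\in V,\qquad b-Ax\perp V.\tag{3}$$

### 2.3 The Penalty, the Slack and the Noise Level

Each eigenvalue $\lambda$ of $A$ has positive real part. For $\kappa>0$, the derivative of $\operatorname{Re}\,\lambda/(\lambda+\kappa)$ with respect to $\kappa$ is

$$-\big((|\lambda|^2+\kappa^2)\operatorname{Re}\lambda+2\kappa|\lambda|^2\big)\big/|\lambda+\kappa|^4<0 .$$

So $\operatorname{tr}A(A+\kappa)^{-1}$ decreases strictly from $d$ to $0$. We define the *penalty* $\kappa$ and the matrix $W$ by

$$W=A(A+\kappa)^{-1},\qquad \operatorname{tr}W=k .\tag{4}$$

Since $A$ is positive definite, $I-W=\kappa(A+\kappa)^{-1}$ has operator norm at most 1.

We define the *slack* $r$ and the number $\eta$ by

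$$r=\frac{k^2}{\|W\|_F^2}-k,\qquad \eta=\frac{1+\log k}{\sqrt r}.$$

If $A=I$ then $r=d-k$. In general, $r$ measures how many directions the features leave unresolved. Our results are informative when $\eta$ is small.[^1]

Here is a lower bound on the slack. Let $\Lambda=\|\Phi^\top D\Phi\|_{op}$. Since $P$ does not increase $\|\cdot\|_D$, we have $\|z-(1-\delta)Pz\|_D^2\le2z^\top Y_\delta z$ for every $z$. Hence $|Ay|^2\le2\Lambda\,y^\top Ay$ for every $y$. With $R=(A+\kappa)^{-1}$, this gives

$$k-\|W\|_F^2=\operatorname{tr}\big((I-W)^\top W\big)=\kappa\operatorname{tr}(R^\top AR)\ge\frac{\kappa}{2\Lambda}\|W\|_F^2 .$$

Therefore

$$r\ge \frac{k\kappa}{2\Lambda}>0.\tag{5}$$

We define $b_0$, $\theta$ and the *noise level* $\sigma$ by

$$b_0=(I-W)\,b,\qquad \theta^2=\frac1k+\frac1r=\frac1{k-\|W\|_F^2},\qquad \sigma=\theta\,|b_0| .$$

Finally, for a nonzero matrix $Z$ we write $\phi(Z)=\|Z^\top Z\|_F/\|Z\|_F^2$. This is small when no few singular values dominate. We have

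$$\|Z\|_{op}^2/\|Z\|_F^2\;\le\;\phi(Z)\;\le\;\|Z\|_{op}/\|Z\|_F\;\le\;1 .$$

[^1]: Some such condition is needed. If $A=I$ and $k=d-1$, the error is a projection onto one random direction, and its size does not concentrate.

## 3 Basic Proof

We shall show that the solution of (3) is $(A+\kappa)^{-1}(b+\xi)$, where $\xi$ behaves like white noise of level $\sigma$.

Dividing $A$ and $b$ by $\kappa k$ changes neither $x$ nor $W$, and it rescales $\xi$ and $\sigma$ alike. So in the proofs of this section we assume $\kappa=1/k$. Through subsection 3.4 we also assume that $\eta$ is below a small constant depending only on $K$. In particular, $r$ is large.

### 3.1 Trading the Penalty for Features

The matrix $H=A^{-1}$ is positive definite. For a subspace $\mathcal V$ and a number $m\ge0$, we define

$$S(\mathcal V,m)=O\,(O^\top HO+m)^{-1}O^\top ,$$

where the columns of $O$ are an orthonormal basis of $\mathcal V^\perp$. Equivalently, $y'=S(\mathcal V,m)\,y$ is the unique vector with

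$$y'\perp\mathcal V,\qquad (H+m)\,y'-y\in\mathcal V.\tag{6}$$

**Lemma 1**
*Let $m\ge1$, $T=S(\mathcal V,m)$, $U=S(\mathcal V,m-1)$ and $J=I+U$.*

*(1) $\|T\|_{op}\le1/m$.*

*(2) $U=TJ=JT$, and $(I-T)J=I$, and $U-T=TJT$.*

*(3) If $s=g^\top Ug\ne0$, then $S(\mathcal V+\mathbb Rg,\;m-1)=U-Ugg^\top U/s$.*

**Proof:**
By (6), $y'^\top y=y'^\top(H+m)y'\ge m|y'|^2$. This gives (1). The resolvent identity $U-T=TU=UT$ gives (2). For (3), let $y'=Uy-Ug\,(g^\top Uy)/s$. This vector is orthogonal to $\mathcal V$ and to $g$, and $(H+m-1)y'-y$ lies in $\mathcal V+\mathbb Rg$. Now use (6). ∎

Comparing (3) with (6), we see that $b-Ax=S(V,0)Hb$. Also $S(\{0\},k)=(H+k)^{-1}=W/k$. So

$$x=Hb-H\,S(V,0)\,Hb,\qquad (A+\kappa)^{-1}b=Hb-H\,S(\{0\},k)\,Hb .\tag{7}$$

We pass from $S(\{0\},k)$ to $S(V,0)$ in $k$ steps. Each step lowers the second argument by one and brings in one feature. For the sake of the proof, we discard a feature if it is atypical.

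Let $V_0=\{0\}$. Given $V_j$ with $j<k$, put $U_j=S(V_j,k-j-1)$ and $s=g_{j+1}^\top U_j\,g_{j+1}$.

- If $|s-1|\le\frac12$, we *keep* the feature. We set $V_{j+1}=V_j+\mathbb Rg_{j+1}$ and $w=1/s$.
- Otherwise we *discard* it. We set $V_{j+1}=V_j$ and $w=0$.

Let $T_j=S(V_j,k-j)$. In both cases Lemma 1 gives

$$T_{j+1}=T_j+T_jF_jT_j,\qquad F_j=J_j-w\,J_j\,g_{j+1}g_{j+1}^\top J_j,\qquad J_j=I+U_j .\tag{8}$$

We shall see that the trace of $T_j$ stays near 1, and that $\|T_j\|_F^2$ stays near $1/n_j$, where $n_j=r+k-j$. We measure the departures by

$$\Theta_j=n_j(\operatorname{tr}T_j-1),\qquad \Gamma_j=n_j^2\,\|T_j\|_F^2-n_j .$$

The definitions of $\kappa$ and $r$ say that $\Theta_0=\Gamma_0=0$.

**Definition:** Time $j$ is *regular* if $|\Theta_j|\le\sqrt r$ and $|\Gamma_j|\le r/2$. The stopping time $\nu$ is the first time that is not regular, or $k$ if there is none before $k$.

### 3.2 One Step

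When we discuss a single step from a regular time $j<k$, we drop the subscript $j$, and a prime marks time $j+1$. Means and $L^2$ norms are then conditional on $g_1,\dots,g_j$. We write

$$m=k-j,\quad n=r+m,\quad t=\min(1/m,\;n^{-1/2}),\quad \tau=\operatorname{tr}T-1,\quad f=\|T\|_F^2 .$$

Note that $1/n\le t\le n^{-1/2}$. Regularity and Lemma 1 give

$$|\tau|\le\frac{\sqrt r}{n}\le n^{-1/2},\qquad \frac1{2n}\le f\le\frac3{2n},\qquad \|T\|_{op}\le2t,\qquad \phi(T)+n^{-1/2}\le Ct\sqrt n .$$

Since $r$ is large, $\|J\|_{op}\le2$. So $\|U\|_{op}\le4t$ and $\|U\|_F\le Cn^{-1/2}$.

We shall need these sums over $m=1,\dots,k$.

$$\sum n^{-2}\le\frac1r,\quad \sum t\le\eta\sqrt r,\quad \sum t^2\le\frac C{\sqrt r},\quad \sum nt^2\le C\sqrt r,\quad \sum n^3t^4\le Cr^{3/2}.\tag{9}$$

The third follows from $t^2\le\min(m^{-2},r^{-1})$. The last two then follow from $n=r+m$ and $mt\le1$.

**Lemma 2**
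*At a regular time, the following hold for any matrices $B$, $X$, $Z$ determined by the past, with $X$ and $Z$ nonzero.*

*(1) The next feature is discarded with probability at most $C/n^2$.*

*(2) The variable $\operatorname{tr}(BF)$ has mean $(\tau+O(1/n))\operatorname{tr}B+O(\|B\|_F/\sqrt n)$. Its $L^2$ norm is $O(|\operatorname{tr}B|/\sqrt n+\|B\|_F)$.*

*(3) The variable $\|ZFX\|_F^2\big/(\|Z\|_F^2\|X\|_F^2)-1$ has mean*
$$O\big(t+\sqrt r/n+(\phi(Z)+n^{-1/2})(\phi(X)+n^{-1/2})\big).$$
*Its $L^2$ norm is $O(\phi(Z)+\phi(X)+n^{-1/2})$.*

**Proof:**
We have $\operatorname{tr}U=1+\tau+\operatorname{tr}(TU)=1+\tau+O(1/n)$. By condition (2), $s-1$ has mean $\tau+O(1/n)$ and $L^4$ norm $O(n^{-1/2})$. Markov's inequality gives conclusion (1).

Whether the feature is kept or not, we have

$$0\le w\le2,\qquad |w-1|\le2|s-1|,\qquad |(w-1)+(s-1)|\le6(s-1)^2 .$$

So $\mathrm E(1-w)=\tau+O(1/n)$ and $\mathrm Ew^2=1+O(\sqrt r/n)$. Both $w-1$ and $w^2-1$ have $L^2$ norm $O(n^{-1/2})$.

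Now $\operatorname{tr}(BF)=\operatorname{tr}(BJ)-w\,g^\top JBJg$. Both $\operatorname{tr}(BJ)$ and $\operatorname{tr}(JBJ)$ equal $\operatorname{tr}B+O(\|B\|_F/\sqrt n)$. The variable $q=g^\top JBJg-\operatorname{tr}(JBJ)$ has mean zero and $L^2$ norm $O(\|B\|_F)$. So

$$\operatorname{tr}(BF)=(1-w)\operatorname{tr}B-wq+O(\|B\|_F/\sqrt n),$$

and $\mathrm E\,wq=\mathrm E\,(w-1)q=O(\|B\|_F/\sqrt n)$. This gives conclusion (2).

For conclusion (3), scale so that $\|Z\|_F=\|X\|_F=1$. Put $Z_1=ZJ$ and $X_1=JX$. Then

$$\|ZFX\|_F^2=w^2|Z_1g|^2|X_1^\top g|^2-2w\,g^\top Z_1^\top(Z_1X)X_1^\top g+\|Z_1X\|_F^2 .$$

By Cauchy–Schwarz, $\|Z_1X\|_F^2\le\|Z_1^\top Z_1\|_F\|XX^\top\|_F\le C\phi(Z)\phi(X)$. The same bound holds for $\|Z_1X_1\|_F^2$. Also $\|Z_1\|_{op}^2\le C\phi(Z)$ and $\|X_1\|_{op}^2\le C\phi(X)$. So the matrix in the middle term has trace and Frobenius norm $O(\phi(Z)\phi(X))$. Hence the last two terms have $L^2$ norm $O(\phi(Z)\phi(X))$.

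The first term is

$$w^2\,(\|Z_1\|_F^2+q_1)\,(\|X_1\|_F^2+q_2).$$

Both squared norms are $1+O(t)$. The variables $q_1$ and $q_2$ have mean zero, and their $L^4$ norms are $O(\phi(Z))$ and $O(\phi(X))$. Multiply out, and use $\mathrm E\,w^2q_i=\mathrm E\,(w^2-1)q_i$ and Cauchy–Schwarz. This gives both bounds. ∎

Taking $B=zy^\top$ in conclusion (2) gives a case we use often.

$$|\mathrm E\,y^\top Fz|\le C|y||z|/\sqrt n,\qquad \|y^\top Fz\|_{L^2}\le C|y||z| .\tag{10}$$

### 3.3 The Process Stays Regular.

**Lemma 3**
*We have $\mathrm E\max_{j\le\nu}\Gamma_j^2\le C\eta r^2$. With probability at least $1-C\eta$, we have $\nu=k$ and no feature is discarded.*

**Proof:**
Consider a step from a regular time, and let $\Delta=(f'-f)/f^2$. By (8),

$$f'-f=2\operatorname{tr}(TT^\top TF)+\|TFT\|_F^2 .$$

The matrix $TT^\top T$ has trace $O(t/n)$ and Frobenius norm $O(t^2/\sqrt n)$. By Lemma 2, $\Delta-1$ has mean $O(\sqrt r\,t+nt^2)$ and $L^2$ norm $O(n^{3/2}t^2)$. Since $n'=n-1$, we have

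$$\Gamma'-\Gamma=1-(2n-1)f+(n-1)^2f^2\Delta=(\Gamma/n)^2+O(1/n)+(n-1)^2f^2(\Delta-1).$$

Sum this up to any time $j\le\nu$, and let $\Gamma^*=\max_{j\le\nu}|\Gamma_j|$. Before time $\nu$ we have $|\Gamma|\le r/2$, so by (9) the terms $(\Gamma/n)^2$ add up to at most $\Gamma^*/2$. The conditional means of the other terms add up to $O(\eta r)$. What remains is a martingale of total variance $O(r^{3/2})$. If $M^*$ is its largest modulus, then

$$\Gamma^*\le C\eta r+2M^* .$$

Since $r^{-1/2}\le\eta$, Doob's inequality gives the first claim.

Next, $\tau'=\tau+\operatorname{tr}(T^2F)$. We have $|\operatorname{tr}T^2|\le f\le1/n+r/(2n^2)$ and $\|T^2\|_F\le Ct/\sqrt n$. By Lemma 2, $\Theta'$ has conditional variance $O(nt^2)$ and conditional mean

$$(1-1/n)(1+\operatorname{tr}T^2)\,\Theta+O(t).$$

The coefficient of $\Theta$ lies between $0$ and $1+r/(2n^2)$. Since $|\Theta|\le\sqrt r$, the conditional mean of $\Theta'^2$ is at most

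$$(1+2r/n^2)\,\Theta^2+C(\sqrt r\,t+nt^2).$$

By (9), the product of all the factors $1+2r/n^2$ is at most $\exp(2)$, and so $\mathrm E\,\Theta_\nu^2\le C\eta r$.

If $\nu<k$ then $\Theta_\nu^2>r$ or $\Gamma_\nu^2>r^2/4$. By Markov's inequality this has probability at most $C\eta$. By Lemma 2 and (9), the probability that a step from a time before $\nu$ discards its feature is at most $C/r$. ∎

### 3.4 Lengths Grow at a Known Rate.

For a fixed vector $y$, we define

$$b_j=T_jT_0^{-1}b_0,\qquad y_j=(T_0^{-1}T_j)^\top y .$$

For $j<\nu$ we put $\hat b_j=\sqrt{n_j/n_0}\;b_j$ and $\hat y_j=\sqrt{n_j/n_0}\;y_j$. For $j\ge\nu$ we put $\hat b_j=\hat y_j=0$. These vectors are determined by $g_1,\dots,g_j$.

**Lemma 4**
*For every $j<k$,*
$$\big\||\hat b_j|^2-|b_0|^2\big\|_{L^2}\le C\sqrt\eta\,|b_0|^2,\qquad \big\||\hat y_j|^2-|y|^2\big\|_{L^2}\le C\sqrt\eta\,|y|^2 .$$

**Proof:**
We may assume $|b_0|=1$. By (8), $b_{j+1}=b_j+TFb_j$, so

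$$|b_{j+1}|^2=|b_j|^2+2(T^\top b_j)^\top Fb_j+|TFb_j|^2 .$$

At a regular time, apply (10) to the second term and conclusion (3) of Lemma 2 to the third. Using $f=1/n+\Gamma/n^2$, we obtain

$$n_{j+1}|b_{j+1}|^2=n_j|b_j|^2\,(1+\Gamma_j/n_j^2)\,(1+\epsilon_j),$$

where $\epsilon_j\ge-1$ has conditional mean $O(t/\sqrt n)$ and conditional $L^2$ norm $O(t)$. (If $b_j=0$, take $\epsilon_j=0$.)

Let $\pi$ be the product of the factors $1+\Gamma_i/n_i^2$ over $i<\min(j,\nu)$. Let $\rho$ be the product of the factors $1+\epsilon_i$ over the same range.

By (9), $\sum(t/\sqrt n+t^2)\le C\eta$. So $\mathrm E\rho\ge1-C\eta$ and $\mathrm E\rho^2\le1+C\eta$. Hence $\mathrm E(\rho-1)^2\le C\eta$.

Also $\sum_{i<\nu}|\Gamma_i|/n_i^2\le\min(\frac12,\Gamma^*/r)$. So $0<\pi\le2$, and $\mathrm E(\pi-1)^2\le C\eta$ by Lemma 3.

If $j<\nu$ then $|\hat b_j|^2=\pi\rho$. Otherwise $\hat b_j=0$, and that has probability at most $C\eta$. This proves the first bound.

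Replacing $A$ by $A^\top$ transposes every $T_j$ and $F_j$. It changes neither $\nu$ nor the choice of features kept. So the second bound follows from the same argument. ∎

### 3.5 The Formula for the False Values

**Theorem 1**
*Take any strongly connected chain, any payoffs, any $\delta\in[0,1]$, and random features as in subsection 2.2. There is a random vector $\xi\in\mathbb R^d$ such that, with probability at least $1-C\eta$, the false values are*

$$u=\Pi\,\Phi\,(A+\kappa)^{-1}(b+\xi).\tag{11}$$

*The vector $\xi$ has these three properties.*

*(1) $|\mathrm E\,\xi|\le C|b_0|/\sqrt r$.*

*(2) For every fixed vector $y$, we have $\mathrm E\,(y^\top\xi)^2\le C\sigma^2|y|^2$.*

*(3) For every fixed nonzero matrix $Z$ with $d$ columns,*
$$\mathrm E\,\Big|\,|Z\xi|^2-\sigma^2\|Z\|_F^2\,\Big|\;\le\;C\,\big(k^{-1/2}+\eta^{1/4}+\phi(Z)^{1/2}\big)\,\sigma^2\|Z\|_F^2 .$$

**Proof:**
If $\eta$ is not below our small constant, take $\xi=0$ and $C$ large. If $b=0$, take $\xi=0$. Otherwise scale so that $\kappa=1/k$ and $|b_0|=1$, and define

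$$\xi=-\tfrac1k\,T_0^{-1}(T_\nu-T_0)\,T_0^{-1}b_0 .$$

On the event in Lemma 3 we have $T_\nu=S(V,0)$. Now $(A+\kappa)H=T_0^{-1}/k$ and $Hb=T_0^{-1}b_0$. So on that event (7) gives $(A+\kappa)x-b=\xi$, which is (11).

By (8), for any $y$,

$$y^\top\xi=-\sum_{j<k}\omega_j\,\hat y_j^\top F_j\hat b_j,\qquad\text{where }\ \omega_j=\frac{n_0}{k\,n_j}.\tag{12}$$

Comparing sums with integrals gives

$$\sum\omega_j^2=\theta^2(1+O(1/r)),\qquad \sum\frac{\omega_j}{\sqrt{n_j}}\le\frac2{\sqrt r},\qquad \max\omega_j\le\theta^2.\tag{13}$$

Write $\mathrm E_j$ for the mean conditional on $g_1,\dots,g_j$. By Lemma 4, $|\hat y_j||\hat b_j|$ has $L^2$ norm at most $C|y|$. By (10) and (13), the conditional means of the terms of (12) add up to a variable of $L^2$ norm at most $C|y|/\sqrt r$. The rest of (12) is a martingale of variance at most $C\theta^2|y|^2$. This proves properties (1) and (2).

We turn to property (3). Scale so that $\|Z\|_F=1$, and put $\chi=\phi(Z)+\sqrt\eta$. Form $\hat Z_j$ by replacing each row $y^\top$ of $Z$ by $\hat y_j^\top$. By Lemma 4 and polarization, for any two rows $y^\top$ and $z^\top$, the difference $\hat y_j^\top\hat z_j-y^\top z$ has $L^2$ norm at most $C\sqrt\eta\,|y||z|$. So both $\|\hat Z_j\|_F^2-1$ and $\|\hat Z_j\hat Z_j^\top-ZZ^\top\|_F$ have $L^2$ norm at most $C\sqrt\eta$. We define

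$$\beta_j=\|\hat Z_j\|_F^2\,|\hat b_j|^2,\qquad \zeta_j=\|\hat Z_j\hat Z_j^\top\|_F\,|\hat b_j|^2 .$$

Then

$$\mathrm E|\beta_j-1|\le C\sqrt\eta,\qquad \mathrm E\,\zeta_j\le C\chi,\qquad \|\hat Z_j\|_{op}^2|\hat b_j|^2\le\zeta_j .$$

We have $Z\xi=-\sum q_j$, where $q_j=\omega_j\hat Z_jF_j\hat b_j$. Put $\mu_j=\mathrm E_jq_j$. Lemma 2 and (10) give

$$|\mu_j|^2\le C\omega_j^2\zeta_j/n_j,\qquad \mathrm E_j|q_j|^2=\omega_j^2\big(\beta_j+O(\beta_j/\sqrt r+\zeta_j)\big),\qquad \mathrm E_j|q_j|^4\le C\omega_j^4\beta_j^2 .\tag{14}$$

Let $M_j=\sum_{i<j}(q_i-\mu_i)$. By (13), (14) and Doob's inequality, $\max_j|M_j|$ has $L^2$ norm at most $C\theta$, and $|\sum\mu_j|$ has $L^2$ norm at most $C\theta\sqrt\chi$. So $|Z\xi|^2$ differs from $|M_k|^2$ by at most $C\theta^2\sqrt\chi$ in $L^1$. We expand

$$|M_k|^2=\sum|q_j-\mu_j|^2+2\sum M_j^\top(q_j-\mu_j).\tag{15}$$

We use an inequality of Burkholder and Gundy [6]. It says that real martingale differences $X_j$ satisfy $\mathrm E|\sum X_j|\le C\,\mathrm E\,(\sum\mathrm E_jX_j^2)^{1/2}$.

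By (10), the $j$th term in the second sum of (15) has conditional variance at most $C\omega_j^2\zeta_j|M_j|^2$. So that sum has $L^1$ norm at most

$$C\,\big\|\max_j|M_j|\big\|_{L^2}\Big(\sum\omega_j^2\,\mathrm E\zeta_j\Big)^{1/2}\le C\theta^2\sqrt\chi .$$

By (14), the first sum of (15) differs from $\sum|q_j|^2$ by at most $C\theta^2/\sqrt r$ in $L^1$. By (13) and (14), $\sum\mathrm E_j|q_j|^2$ differs from $\theta^2$ by at most $C\theta^2\chi$ in $L^1$. Lastly, the Burkholder–Gundy inequality gives

$$\mathrm E\Big|\sum\big(|q_j|^2-\mathrm E_j|q_j|^2\big)\Big|\le C\,\mathrm E\Big(\sum\omega_j^4\beta_j^2\Big)^{1/2}\le C\Big(\sum\omega_j^4\Big)^{1/2}+C\sum\omega_j^2\,\mathrm E|\beta_j-1|,$$

which is at most $C\theta^2(\theta+\sqrt\eta)$. Since $\theta\le k^{-1/2}+\eta$, these bounds together give property (3). ∎

## 4 The Penalty is a Discount

In this section the method is undiscounted, so $\delta=0$.

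### 4.1 Closed Dictionaries

We call a dictionary *closed* if its columns have average zero, $\Phi^\top D\Phi=I$, and $P\Phi=\Phi Q$ for some matrix $Q$.

Every chain has such a dictionary. Take features whose entries are independent, with mean zero and variance proportional to $1/p_i$ at state $i$. After scaling and the reduction in subsection 2.2, the dictionary is closed. It has $d=N-1$, and it spans every vector of average zero.

**Theorem 2**
*Suppose the dictionary is closed and its span contains $a$. Let $h$ be the unique number in $(0,1)$ with*

$$h\,\operatorname{tr}\,(I-(1-h)Q)^{-1}=d-k .\tag{16}$$

*There is a random payoff vector $\tilde a$ such that, with probability at least $1-C(1+\log k)/\sqrt{hk}$, the false values of undiscounted linear-TD(0) are*

$$u=(1-h)\sum_{n=0}^\infty(1-h)^nP^n\,(a+\tilde a).$$

*Furthermore, for every fixed vector $z$,*

$$\|\mathrm E\,\tilde a\|_D\le\frac{C\,\|a\|_D}{\sqrt{hk}},\qquad \mathrm E\,(z^\top D\tilde a)^2\le\frac{C\,\|z\|_D^2\,\|a\|_D^2}{hk}.$$

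**Proof:**
We have $A=I-Q$ and $a=\Phi b$. Put $h=\kappa/(1+\kappa)$. Then $(A+\kappa)^{-1}=(1-h)(I-(1-h)Q)^{-1}$, and (4) becomes (16). Put $\tilde a=\Phi\xi$. Since $\Phi Q^n=P^n\Phi$ and $\Pi\Phi=\Phi$, equation (11) is the stated formula.

By (5), $r\ge k\kappa/2\ge hk/2$, so $\theta^2\le3/(hk)$. Also $|b_0|\le|b|=\|a\|_D$. The bounds now follow from Theorem 1. ∎

When $d=N-1$, the matrix $Q$ has the eigenvalues of $P$ other than 1, and (16) is the equation in the introduction.

The noise $\tilde a$ is small in any one fixed direction, but it is spread over many directions. By property (3), $\|\tilde a\|_D^2$ is about $d\sigma^2$.

Westerdale describes the bias through the *false payoffs* $(I-P)u$ [19]. On the event in Theorem 2 they are

$$(I-P)\,u=a-\kappa u+\tilde a .$$

So apart from noise, the false payoffs are the true payoffs less a tax at rate $\kappa$ on the estimates.

### 4.2 Rare States are Discounted Most.

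Now let the feature entries be independent, with a common mean and any standard deviations $s_i>0$. The common mean is tidy and has no effect. So we take $\Phi=\operatorname{diag}(s_i)$, and assume the standardized entries satisfy (2).

The matrix $\Phi Y_0\Phi$ annihilates the redundant direction $\Phi^{-1}e$ on both sides, and $b$ is orthogonal to that direction. So (4) and (11) can be computed with the unreduced matrices. Equation (11) becomes $u=\Pi\bar u$, where $(Y_0+\kappa\Phi^{-2})\,\bar u=Da+\Phi^{-1}\xi$. State by state, this says

$$\bar u_i=(1-h_i)\Big(a_i+\frac{\xi_i}{p_is_i}+\sum_jP_{ij}\bar u_j\Big),\qquad h_i=\frac{\kappa}{\kappa+p_is_i^2}.$$

This is the value equation with a discount that depends on the state. With identically distributed entries, as when each feature is the indicator of a random half of the states, the rarer a state is, the heavier its discount.

### 4.3 Adaptation Follows the Discounted Values.

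Suppose an actor can change $P$ in a direction $\dot P$. Differentiating $p^\top(I-P)=0$ shows that the average payoff changes at rate $p^\top\dot Pc$. An actor advised by linear-TD(0) uses $p^\top\dot Pu$ instead.

Put $z=D^{-1}\dot P^\top p$, so that $p^\top\dot Pu=z^\top Du$. The operator $\sum_n(1-h)^nP^n$ multiplies $\|\cdot\|_D$ by at most $1/h$. So on the event in Theorem 2,

$$p^\top\dot Pu=(1-h)\,p^\top\dot Pc_h+\text{error},\qquad \|\text{error}\|_{L^2}\le\frac{C\,\|z\|_D\,\|a\|_D}{h^{3/2}\sqrt k}.\tag{17}$$

The quantity $p^\top\dot Pc_h$ is the discounted approximation to the gradient studied by Baxter and Bartlett [4]. The actor follows it even though no discount appears in the algorithm.

Here is an example. In each step the system chooses $+1$ or $-1$, at present with equal probability. The state is the list $(x_0,\dots,x_{n-1})$ of the last $n$ choices, most recent first, so $N=2^n$. The payoff is $-x_0+2x_L$, for a fixed delay $L\ge1$. So choosing $+1$ costs one unit and returns two units $L$ steps later. The features are independent signs, and $k/N\to\alpha\in(0,1)$ as $n\to\infty$.

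Since $P^n=ep^\top$, the matrix $Q$ is nilpotent, and (16) gives

$$1-h=k/(N-1).$$

Let $\dot P$ raise the probability of $+1$ at unit rate. Then $z=2x_0$. We have $Px_0=0$ and $Px_i=x_{i-1}$ for $i\ge1$, so $p^\top\dot Pc_h=2\,(2(1-h)^L-1)$. The true rate of improvement is therefore 2. But by (17), the rate the actor sees tends in probability to

$$2\alpha\,(2\alpha^L-1).$$

This has the wrong sign whenever $\alpha^L<\frac12$, for instance when $\alpha=0.9$ and $L=7$.

## 5 Value Estimates

### 5.1 The Error Formula

We again allow any $\delta$ and any dictionary. We define

$$Z=D^{1/2}\,\Pi\Phi(A+\kappa)^{-1},\qquad \mathcal E=\big\|\Pi\Phi(A+\kappa)^{-1}b-c_\delta\big\|_D^2+\sigma^2\|Z\|_F^2 .$$

The first term of $\mathcal E$ is the systematic error, and the second comes from the noise.

**Theorem 3**
*For every $\varepsilon>0$, the probability that $\big|\,\|u-c_\delta\|_D^2-\mathcal E\,\big|>\varepsilon\mathcal E$ is at most*
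$$C\eta+C\,\big(k^{-1/2}+\eta^{1/4}+\phi(Z)^{1/2}\big)/\varepsilon .$$

**Proof:**
When (11) holds, $D^{1/2}(u-c_\delta)=y+Z\xi$, where $y$ is a fixed vector and $|y|^2$ is the first term of $\mathcal E$. By property (2), the cross term $2y^\top Z\xi$ has $L^2$ norm at most

$$C\sigma\|Z\|_{op}|y|\le C\phi(Z)^{1/2}\,\mathcal E .$$

Property (3) deals with $|Z\xi|^2$. Now use Markov's inequality. ∎

### 5.2 Deterministic Chains

A strongly connected deterministic chain is a cycle. Take a closed dictionary on the cycle of length $N$. Then $Q$ is orthogonal and $A=I-(1-\delta)Q$. The matrix $P$ preserves both the span of the dictionary and its orthogonal complement. So if we write $c_\delta=\Phi x_*+c^\perp$, with $c^\perp$ in the complement, then $b=Ax_*$ and $b_0=\kappa Wx_*$.

Put $\varrho=k-\|W\|_F^2$. Then $\|I-W\|_F^2=d-k-\varrho$. The matrix $Z$ has the singular values of $(I-W)/\kappa$. So

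$$\mathcal E=\|c^\perp\|_D^2+|(I-W)x_*|^2+\frac{d-k-\varrho}{\varrho}\,|Wx_*|^2 .\tag{18}$$

Since $\|I-W\|_{op}\le1$ and $\operatorname{tr}(I-W)=d-k$, we also have

$$\phi(Z)\le\sqrt d/(d-k).\tag{19}$$

Because $Q$ is orthogonal, $2y^\top Ay=|Ay|^2+(1-(1-\delta)^2)|y|^2$ for every $y$. Use this to expand $|(A+\kappa)y|^2$, and put $x=(A+\kappa)y$. We obtain, for every $x$,

$$|x|^2=(1+\kappa)\,|Wx|^2+G\,|(I-W)x|^2,\qquad G=1+\frac{1-(1-\delta)^2}{\kappa}.\tag{20}$$

Summing (20) over an orthonormal basis gives $d=(1+\kappa)(k-\varrho)+G(d-k-\varrho)$. So

$$\varrho=\frac{\kappa k+(G-1)(d-k)}{1+\kappa+G}.\tag{21}$$

**Theorem 4**
*On the cycle of length $N$, draw $k$ features with independent entries of mean 0, variance 1 and uniformly bounded eighth moments. Subtract from each feature its average.*[^2] *Fix $\delta\in[0,1]$, and let $N\to\infty$ with $k/N\to\alpha\in(0,1)$. Then for every sequence of nonzero excess payoff vectors,*

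$$\frac{\|u-c_\delta\|_D^2}{\|c_\delta\|_D^2}\;\longrightarrow\;\frac{1-\alpha}{1-\alpha(1-\delta)^2}\qquad\text{in probability.}$$

*The least relative squared error of any combination of the features tends in probability to $1-\alpha$.*

**Proof:**
The dictionary is closed, with $d=N-1$ and $c^\perp=0$. The eigenvalues of $Q$ are the $N$th roots of unity other than 1. For fixed $\kappa>0$, the average of $1/(1+\kappa-(1-\delta)z)$ over the unit circle is $1/(1+\kappa)$. So $d^{-1}\operatorname{tr}A(A+\kappa)^{-1}\to1/(1+\kappa)$. By monotonicity, the penalty tends to $(1-\alpha)/\alpha$.

Hence $\eta\to0$ by (5), and $\phi(Z)\to0$ by (19). By Theorem 3, $\|u-c_\delta\|_D^2/\mathcal E\to1$ in probability.

Since $\kappa k/(d-k)\to1$, equation (21) shows that $(d-k-\varrho)/\varrho$ has the same limit as $(1+\kappa)/G$. Comparing (18) with (20), we see that $\mathcal E/|x_*|^2$ has the same limit as $1/G$. And $G\to(1-\alpha(1-\delta)^2)/(1-\alpha)$.

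With discount 1, equation (1) describes orthogonal projection of the payoffs onto the features. So the last statement is the first one, applied with discount 1 to the payoffs $c_\delta$. ∎

[^2]: When $\delta=0$ the subtraction makes no difference to $u$.

The theorem has three consequences.

First, the squared error is $1/(1-\alpha(1-\delta)^2)$ times the least possible. For $\delta>0$, this approaches the classical worst case factor as $\alpha\to1$. It does so for typical features and for all payoffs.

Second, put $\delta=0$.

> On a long deterministic cycle, the relative error of undiscounted linear-TD(0) with independent random features tends to 1, for every $\alpha\in(0,1)$ and all payoffs.

Third, a discount can help even if it is the undiscounted values we want.[^3] Suppose the payoffs involve only eigenvalues $z$ of $P$ with $|1-z|\ge\omega$, for a fixed $\omega>0$. Working one eigenvector at a time gives $\|c_\delta-c\|_D\le\delta\|c\|_D/(\omega\sqrt{1-\delta})$. If we choose $\delta=\sqrt{1-\alpha}$, the limit in Theorem 4 is at most $\delta$. So as $\alpha\to1$, the limiting relative error of the *discounted* method, measured against $c$, goes to 0. That of the undiscounted method stays at 1.

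[^3]: That a heavier discount can improve approximate dynamic programming was observed in [13] and [1].

### 5.3 Smooth Features Can Be Worse.

The features in Theorem 4 are rough, and their number is proportional to the number of states. We now take far fewer features and make them smooth. Let $d$ be even, and let the dictionary consist of $\sqrt2\cos(2\pi\ell i/N)$ and $\sqrt2\sin(2\pi\ell i/N)$ for the frequencies $\ell=1,\dots,d/2$. This dictionary is closed.

**Theorem 5**
*Use this dictionary on the cycle, with $\delta=0$ and $K$ fixed. Suppose $k/d\to\alpha\in(0,1)$, $d/N\to0$ and $d/(\sqrt N\log N)\to\infty$. Take any nonzero excess payoffs and any $\varepsilon>0$. With probability tending to 1:*

*(1) $\|u-c\|_D^2\ge(1-\varepsilon)\|c\|_D^2$.*

*(2) If the payoffs involve only frequencies between $d/4$ and $d/2$, then $\|u-c\|_D^2/\|c\|_D^2$ lies between two positive constant multiples of $N/k$.*

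**Proof:**
The matrix $A$ is normal. Its two eigenvalues $\lambda$ at frequency $\ell$ have modulus between $4\ell/N$ and $2\pi\ell/N$. We have $|\lambda+\kappa|\ge\max(|\lambda|,\kappa)$. So (4) gives

$$k\le\sum_\lambda|\lambda|/\kappa,\qquad d-k\le\sum_\lambda\min(1,\kappa/|\lambda|).$$

The first inequality shows that $\kappa N/d$ is bounded above. The second shows that it is bounded away from 0, since otherwise its right side would be $o(d)$ along a subsequence.

So by (5), $r$ is at least of order $d^2/N$, and $\eta\to0$. By (19) and Theorem 3, $\|u-c\|_D^2/\mathcal E\to1$ in probability.

Here $G=1$, so (18), (20) and (21) give

$$\mathcal E=\|c\|_D^2+(2+\kappa)\Big(\frac{d-k}{\kappa k}-1\Big)|Wx_*|^2 .$$

The coefficient of $|Wx_*|^2$ is eventually positive, and is of order $N/k$. This gives (1). In case (2), $c^\perp=0$, and on the frequencies present $|\lambda/(\lambda+\kappa)|$ lies between a positive constant and 1. So $|Wx_*|$ is of the order of $\|c\|_D$. ∎

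## 6 Other Linear-TD Methods

### 6.1 Eligibility Traces

For $0\le\lambda<1$, the limit equation of undiscounted linear-TD($\lambda$) is (1) with $P$ replaced by $(1-\lambda)P(I-\lambda P)^{-1}$ and $a$ replaced by $(I-\lambda P)^{-1}a$ [17]. The new chain is strongly connected and has the same $p$. So Theorem 1 applies to it.

For a closed dictionary whose span contains $a$, the noise-free part of (11) is

$$\big(I-P+\kappa(I-\lambda P)\big)^{-1}a=\frac{c_h}{1+\kappa},\qquad h=\frac{(1-\lambda)\,\kappa}{1+\kappa},$$

where $\kappa$ is the penalty for the new chain. In the example of subsection 4.3 the new $Q$ is still nilpotent, so $h=(1-\lambda)(1-k/d)$. There, traces lighten the hidden discount by the factor $1-\lambda$, but no $\lambda<1$ removes it.

### 6.2 Least Squares TD

Take a recorded path that ends at its starting state and was generated independently of the features. Its transition counts define a strongly connected chain on the visited states, whose stationary probabilities are the visit frequencies. Least squares TD, with the sample average payoff subtracted, solves (1) for that chain.

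Theorem 1 needs no mixing assumption. So it holds conditionally on the path, as long as $k$ is less than the dimension of the reduced dictionary on the visited states.

## 7 What's New Here?

Theorem 1 is new. It describes the limit of linear-TD(0) with random features on an arbitrary chain, without a discount or a ridge penalty, and with constants that depend only on a moment bound. Its counterparts for symmetric problems were known, and we have borrowed their interpolation idea. What makes the nonsymmetric case work is that positive definiteness alone bounds $\|T_j\|_{op}$, after which it is enough to follow a trace and a Frobenius norm.

The hidden discount and its formulae are new. So are the error laws of section 5. They show that on deterministic chains the classical worst case is approached by typical features, and that removing the discount can leave estimates no better than zero.

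The results have limits. They concern the limit of the average steps, and they need the slack to be large. The features must satisfy (2), so we do not cover learned features, or sparse ones such as state aggregation.

Westerdale showed that linear-TD(0) converges when the discount is left out, and pointed to the bias that remains. For random features we now know what that bias is. In the cases of section 4, its systematic part is again a discount, and its size is set by the chain and the number of features.
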